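# Scheduling Subject to Several Matroid Constraints: A Kadison–Singer Theorem for Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requirements on a control schedule, such as budgets per time slot, budgets per actuator and duty cycles, can be written as an intersection of $P$ matroids. Existing guarantees for the LQG cost under such constraints are measured against the unactuated system and deteriorate with conditioning and instability. This work gives guarantees on the cost itself, independent of the state dimension and the horizon. They rest on a Kadison–Singer theorem for matroid intersection. Any fractional solution can be rounded, in deterministic polynomial time, to a common independent set that retains a fraction $\rho$ of a normalized sum of positive semidefinite matrices of trace at most $\varepsilon$, in every direction, up to an error $O(\varepsilon^{1/3})$. For two matroids $\rho=1$, and the exponent $1/3$ is optimal. For more matroids $\rho=1/P$, and in general no more than $1/(P-1)$ is possible. Hence, when no single input dominates the closed loop, LQG scheduling can be solved within a factor $1+o(1)$ under two matroids and $P+o(1)$ under $P$ matroids.

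## I. INTRODUCTION

Large systems cannot use all their actuators at all times. Deciding which inputs act, and when, is a combinatorial problem whose constraints usually come from several sources. Chamon, Amice and Ribeiro [1] modeled these constraints as an intersection of $P$ matroids. They gave an $\alpha/(\alpha+P)$ certificate for greedy scheduling, where $\alpha$ measures how close the linear-quadratic-Gaussian (LQG) cost is to being supermodular. This extends the $1/(1+P)$ bound of [2]. The certificate concerns the improvement over using no input, and its bound on $\alpha$ can decay exponentially with the horizon for unstable plants. Convex relaxation is the usual alternative [3], [4], but as noted in [1], it has lacked a comparable guarantee.

The difficulty lies in rounding, since a discrete schedule must reproduce a sum of matrices in all directions at once. Without constraints, this is the Kadison–Singer problem. It was solved by Marcus, Spielman and Srivastava [5] with error $O(\sqrt\varepsilon)$, and was recently made algorithmic [6]–[10]. Related spectral methods handle budget constraints [11], [12] and strongly Rayleigh measures [13]. Matrix concentration handles one arbitrary matroid, with a loss logarithmic in the dimension [14]. For intersections of matroids, known rounding methods control scalar statistics [15]–[17]. To our knowledge, no dimension-free spectral guarantee was available even for two general matroids. Exact rounding is in fact impossible: an even cycle has only two perfect matchings, and both may be far from their average [18].

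In this paper we provide such a guarantee for any number of matroids. We first state the scheduling problem and its relaxation (Section II). We then prove the rounding theorem (Section III) and use it to bound all the Riccati matrices of the rounded schedule simultaneously (Section IV). Finally, we show that the error for two matroids and the dependence on $P$ are essentially optimal (Section V).

**Remark 1.** Algorithms are deterministic and access matroids through independence oracles. They use real arithmetic, with elementary functions and symmetric eigendecompositions at unit cost. "Polynomial time" means polynomial in the input size and $1/\varepsilon$, for fixed $P$. Fractional schedules given as input are rational. The symbol $C_P$ denotes constants of size $2^{O(P)}$, and $O(\cdot)$ hides absolute constants.

## II. PROBLEM FORMULATION

Let $\mathcal V_0,\dots,\mathcal V_{N-1}$ be disjoint sets listing the inputs available at each time, and let $E$ be their union. A schedule $S\subseteq E$ defines the system
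$$\xi_{k+1}=A_k\xi_k+\sum_{i\in S\cap\mathcal V_k}b_iu_i+w_k,\qquad \xi_k\in\mathbb R^n .$$
The noises $w_k$ are independent of each other and of $\xi_0$, with mean zero and covariance $W_k\succeq0$. The state weights are $Q_k\succ0$ and the input weights are $\gamma_i>0$. Put $v_i=b_i/\sqrt{\gamma_i}$. For $z\in[0,1]^E$, define $\Pi_N(z)=Q_N$ and
$$\Pi_k(z)=Q_k+A_k^T\Big(\Pi_{k+1}(z)^{-1}+\sum_{i\in\mathcal V_k}z_iv_iv_i^T\Big)^{-1}A_k ,$$
$$V(z)=\operatorname{Tr}\big[\Sigma_0\Pi_0(z)\big]+\sum_{k=0}^{N-1}\operatorname{Tr}\big[W_k\Pi_{k+1}(z)\big],\qquad \Sigma_0=\mathbb E\,\xi_0\xi_0^T .$$
We identify sets with their indicator vectors. Then $V(S)$ is the optimal LQG cost of the schedule $S$ [1, Prop. 1].

Given matroids $M_1,\dots,M_P$ on $E$ with rank functions $r_p$, the scheduling problem is
$$V^\star=\min\{V(S): S\text{ is independent in }M_1,\dots,M_P\}.\tag{PI}$$
Simultaneous budgets per time slot and per actuator, for example, give $P=2$. The relaxation of (PI) minimizes $V$ over
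$$\mathcal X=\{x\ge0:\ x(F)\le r_p(F)\text{ for all }F\subseteq E\text{ and all }p\}.$$

We use a standard variational form of the recursion. Write $\|\lambda\|_J^2=\lambda^TJ\lambda$. List the following *steps* in order: for each time $k$, one dynamics step, then one input step for each $i\in\mathcal V_k$. Number them $t=0,\dots,T-1$. A *path* is a sequence $\lambda_t\in\mathbb R^n$, whose $z$-cost is the sum of the following terms.

- The dynamics step of time $k$ costs $\|\lambda_t-A_k^T\lambda_{t+1}\|^2_{Q_k^{-1}}$.
- The input step of $i$ requires $\lambda_{t+1}=\lambda_t$ and costs $z_is_i^2$, where $s_i=v_i^T\lambda_t$.
- The terminal cost is $\|\lambda_T\|^2_{Q_N^{-1}}$.

**Proposition 1.** *The least $z$-cost of a path that starts from $\mu$ at the dynamics step of time $k$ is $\mu^T\Pi_k(z)^{-1}\mu$. Consequently, $\Pi_k$ is matrix convex and nonincreasing, and $\Pi_k(\theta z)\preceq\theta^{-1}\Pi_k(z)$ for $0<\theta\le1$.*

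*Proof.* Use backward induction and the identity
$$\min_\lambda\ \|\mu-A^T\lambda\|_{Q^{-1}}^2+\|\lambda\|_\Gamma^2=\mu^T(Q+A^T\Gamma^{-1}A)^{-1}\mu .$$
Thus $\mu^T\Pi_k(z)^{-1}\mu$ is a minimum of affine functions of $z$ with nonnegative coefficients. The remaining claims follow because inversion is operator convex and order reversing. ∎

Our guarantees depend on one parameter, the largest closed-loop *authority* of a single input:
$$\varepsilon(x)=\max_k\max_{i\in\mathcal V_k}\ v_i^T\Pi_{k+1}(x)v_i .$$
It is a convex function of $x$. Some such parameter is to be expected, since the closely related sensor selection problem has no constant-factor approximation in general unless P = NP [24]. Throughout,
$$\rho=1\ \text{ if }P\le2,\qquad \rho=1/P\ \text{ if }P\ge3 .$$

## III. HOW WELL CAN A FRACTIONAL SCHEDULE BE ROUNDED?

We first consider an abstract problem. Attach a $d\times d$ matrix $H_e\succeq0$ to each $e\in E$, and write $H(x)=\sum_ex_eH_e$.

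**Theorem 1.** *Let $x\in\mathcal X$, $H(x)\preceq I$, and $\operatorname{Tr}H_e\le\varepsilon$ for all $e$. In polynomial time one can find a set $S$, independent in $M_1,\dots,M_P$, such that*
$$\rho H(x)-C_P\,\varepsilon^{1/3}I\ \preceq\ H(S)\ \preceq\ H(x)+C_P\,\varepsilon^{1/3}I .$$

The error does not depend on $d$, on $|E|$ or on the matroids, and $S$ violates no constraint. We may assume that $\varepsilon$ is smaller than $1/C_P$ for a suitable $C_P$, since otherwise $S=\emptyset$ works. The case $P=1$ follows from $P=2$.

The proof separates analysis from combinatorics. Section III-A shows that the spectral error can be controlled whenever the number of available directions is proportional to the number of quantities that may still change. The remaining subsections maintain this proportion.

### A. Flexible processes

**Definition 1.** Fix matrices $G_j\succeq0$, called *items*, and $0<\delta\le1$. A *$\delta$-flexible process* is a game played in stages. In each stage the process presents:

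1. a polytope $K\subseteq[0,1]^\nu$ of positive dimension, with a starting point in its relative interior;
2. a smooth concave *level* $\ell_j:K\to[0,1]$ for each item;
3. a set of at most $(\dim K)/\delta$ *live* items.

The player replies with a point on the relative boundary of $K$. The process then presents another stage or announces final levels. No level may increase in this transition. An item that is not live in a stage may never again exceed its level at the start of that stage.

The *size* $\Lambda$ of the process bounds $\nu$, the numbers of items and stages, and the first three derivatives of the levels along unit directions.

**Proposition 2.** *Suppose that $\operatorname{Tr}G_j\le\varepsilon$ and $\sum_jG_j\preceq gI$. In a $\delta$-flexible process, the player can ensure that*
$$\sum_j\ell_j^{\rm final}G_j\ \preceq\ \sum_j\ell_j^{\rm initial}G_j+60\sqrt{g\varepsilon/\delta}\;I .$$
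*The strategy uses $\operatorname{poly}(\Lambda,d,g/\varepsilon)$ operations, evaluations of the levels and their derivatives, and line searches in $K$.*

*Proof.* See the appendix. ∎

The potential behind Proposition 2 is modeled on those of [6], [7], [9], and a trace argument like ours appears in [10]. The algorithms of [9], [10] round individual coordinates to an endpoint whenever a test permits it, which a matroid may forbid. Our modification never makes such a move, and it works in any subspace of proportional dimension.

Suppose a quantity $y_e\in[0,1]$ is affine in every stage and unchanged by transitions. To *track* it means to use the items $H_e\oplus0$ and $0\oplus H_e$, with levels $y_e$ and $1-y_e$. Proposition 2 then bounds the change of $H(y)$ in operator norm.

**Proposition 3.** *Consider independent, finitely supported random variables grouped into* sites, *and $\{0,1\}$-valued functions $\chi_e$ of them. Suppose each site affects at most $\Delta$ functions, and shares a function with at most $\Delta'$ sites, itself included. If $\operatorname{Tr}H_e\le\varepsilon$ and $\sum_eH_e\preceq gI$, then some outcome satisfies*
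$$\Big\|\sum_e(\chi_e-\mathbb E\chi_e)H_e\Big\|=O\big(\sqrt{\Delta\Delta' g\varepsilon}\big).$$
*It can be found in polynomial time if $\mathbb E\chi_e$ can be so evaluated under any product distribution.*

*Proof.* The state of the process is a product distribution, and we track $\mathbb E\chi_e$. Call a site unfinished if one of its variables is not yet deterministic. The live items are those affected by unfinished sites.

Greedily choose a $1/\Delta'$ fraction of the unfinished sites so that no two affect a common function. At each, pick one nondeterministic variable and two values in its support. Let $K$ be the box of distributions obtained by shifting mass within these pairs of values. All levels are affine on $K$, and each stage shrinks a support. Apply Proposition 2 with $\delta=1/(2\Delta\Delta')$. ∎

### B. Splitting matroids

We use the iterative refinement of Linhares, Olver, Swamy and Zenklusen [19]. Each matroid is replaced by a collection of minors with disjoint ground sets, called *blocks*. Initially there is one block per matroid. We may delete an element that will not be selected. We may also *split* a block along a subset $F$, replacing it by its restriction to $F$ and its contraction by $F$. By submodularity, the blocks $B$ of $M_p$ always satisfy
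$$\sum_Br_B(F\cap B)\le r_p(F)\qquad\text{for all }F .\tag{1}$$
In particular, a set of undeleted elements that is independent in every block is independent in $M_p$.

A vector $y$ has *load at most $Y$* on $B$ if $y(F)\le Yr_B(F)$ for all $F\subseteq B$. Sets attaining equality are *tight*, and the block is *closed* if $B$ itself is tight. Splitting along a tight set preserves the load bound on both parts, and both parts of a closed block are closed.

To *reduce* is to delete the elements with $y_e=0$ and split until no block has a nonempty proper tight subset. Reduced blocks have no loops. If $Y\le1$, every element of a reduced block with at least two elements is *fractional*, that is, $0<y_e<1$. To *release* a block is to stop enforcing its constraints and never modify it again.

In the processes below, each stage starts with reduced unreleased blocks. It ends when a coordinate becomes integral, a proper subset becomes tight, or a block closes. Integral coordinates stay fixed, so there are polynomially many stages. Tight sets and line searches are computed by (parametric) submodular minimization [20], [21].

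### C. Two matroids

Two matroids may leave too few directions, but only because of long alternating paths. Cutting such paths is a familiar device [15]. Here we postpone the choice of where to cut, so that all cuts can be balanced together.

**Lemma 1.** *Let $P=2$, $y\in\mathcal X$, $\operatorname{Tr}H_e\le\varepsilon\le1$ and $\sum_{e\in E}H_e\preceq4I$. In polynomial time one can find a common independent set $S$ with $\|H(S)-H(y)\|=O(\varepsilon^{1/3})$.*

*Proof.* Let $L=\lceil\varepsilon^{-1/3}\rceil$. We track $y$ and keep load at most $1$ on all unreleased blocks. A *link* is a reduced closed block with two elements $e,f$. It has rank one, and $y_e+y_f=1$. Each element lies in at most one block of each matroid, so the unreleased links form paths and even cycles.

*Cutting.* After reducing, suppose that distinct elements $e_0,\dots,e_{2L}$ are joined consecutively by unreleased links. Release these $2L$ links and call the sequence a *segment*. From now on its interior coordinates are determined by its endpoints:
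$$y_{e_i}=\begin{cases}\beta_i,& i\text{ even},\\ 1-\beta_i,& i\text{ odd},\end{cases}\qquad \beta_i=\Big(1-\frac i{2L}\Big)y_{e_0}+\frac i{2L}\,y_{e_{2L}} .\tag{2}$$
This does not change $y$, because $y_{e_0}=y_{e_{2L}}$ at the moment of cutting. Repeat until no such sequence remains. Interior elements lie only in released links, so they belong to no other segment.

*Flexibility.* Call the fractional elements that are not interior to a segment *free*. Let $c\ge1$ be the number of components into which the unreleased links divide them, counting isolated elements. Each component has at most $2L$ elements.

Let $K$ consist of the points of the unit cube obtained by varying the free coordinates, subject to (2) and the load bounds, with closed unreleased blocks remaining closed. The link equations leave one degree of freedom per component, since cycles are even.

Give each free element one slot per matroid. In each component, at most two slots are not occupied by unreleased links. Every other closed unreleased block containing a free element occupies at least three such slots. Hence
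$$\dim K\ge c-2c/3=c/3 .$$
Every segment with a fractional endpoint also occupies such a slot. The only coordinates that can ever change again are the free ones and the interiors of these segments. There are at most $6Lc$ of them, and we declare their items live. The process is therefore $1/(36L)$-flexible. By Proposition 2, it changes $H(y)$ by $O(\sqrt{L\varepsilon})$ and ends with every non-interior coordinate integral.

*Resolving the segments.* Select the non-interior elements with $y_e=1$. For each segment, independently choose $j$ uniformly in $\{1,\dots,2L\}$. Give $e_i$ the bit $y_{e_0}$ if $i<j$, and the bit $y_{e_{2L}}$ otherwise. Select $e_i$ if $i$ is even and its bit is $1$, or if $i$ is odd and its bit is $0$. This has exactly the marginals (2).

Only the link $\{e_{j-1},e_j\}$ can have both elements selected. In that case discard the one with odd index, which is interior. Every outcome is then a common independent set by (1), and each element is discarded with probability at most $1/L$.

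Apply Proposition 3 with one site per segment, $\Delta=2L$ and $\Delta'=1$. The total error is $O(\sqrt{L\varepsilon})+4/L=O(\varepsilon^{1/3})$. ∎

*Proof of Theorem 1 for $P=2$.* By Edmonds' matroid intersection theorem, $x$ is a convex combination of at most $|E|+1$ common independent sets, computable in polynomial time [20, Ch. 41]. Round its coefficients down to multiples of $2^{-h}$, where $2^h$ is the least power of two that is at least $(|E|+1)^2$. Give the remaining weight to the empty set. This changes $H(x)$ by at most $\varepsilon$ and expresses it as an average over $2^h$ common independent sets.

We merge these sets in pairs, as in swap rounding [15]. Suppose $2k$ sets remain and their average matrix is at most $2I$. Form $k$ pairs $(S',S'')$. Take the direct sum, over the pairs, of the restrictions of each matroid to $S'\cup S''$. Apply Lemma 1 to these two direct sums, with $y=(\mathbf 1_{S'}+\mathbf 1_{S''})/2$ on each summand and matrices $H_e/k$. These matrices sum to at most $4I$, because $y\ge1/2$.

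The result consists of $k$ common independent sets, and the average matrix changes by $O((\varepsilon/k)^{1/3})$. Summed over $k=2^{h-1},\dots,2,1$, the errors total $O(\varepsilon^{1/3})$. For small $\varepsilon$ this also keeps the average below $2I$ throughout. ∎

### D. Three or more matroids

We proceed in three steps. The first makes the fractional point uniform. The second satisfies $M_1$ and breaks the other matroids into blocks of bounded size. The third resolves the conflicts inside these blocks.

**Lemma 2.** *Under the hypotheses of Theorem 1, let $k\in[\varepsilon^{-1/3},2\varepsilon^{-1/3})$ be a power of two. In polynomial time one can find a set $E'$ of parallel copies of elements of $E$ such that*
$$|F|\le(k+4P)\,r_p(F)\quad\text{for all }F\subseteq E'\text{ and all }p,\qquad \|H(E')/k-H(x)\|=O(\sqrt\varepsilon).$$

*Proof.* We first describe a halving step. Suppose that $|F|\le\kappa r_p(F)$ for all subsets $F$ of a set $E'$ and all $p$. Start from $y=1/2$ on $E'$, which has load at most $\kappa/2$, and track $y$. Before each stage, reduce, and release every block with at most $2P$ fractional elements.

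Let $K$ vary the $m$ fractional coordinates in $[0,1]$, preserving the load bounds and the closedness of the unreleased blocks. There are fewer than $m/2$ unreleased blocks, so $\dim K>m/2$ and the process is $1/4$-flexible. It ends at a set $E''$ with
$$\|H(E'')-H(E')/2\|=O\big(\sqrt{\varepsilon\|H(E')\|}\big).$$
After a block is released, the mass of any of its subsets grows by at most $2P$. Nonempty subsets have rank at least one, so $E''$ has load at most $\kappa/2+2P$ on every block. By (1), the same holds in every $M_p$.

Now take the least power of two $k_0\ge\max(k,|E|)$, and start with $\lfloor k_0x_e\rfloor$ copies of each $e$. The load is at most $k_0$ and the error is at most $\varepsilon$. Halve repeatedly. At scale $k'$, the load is at most $k'+4P$, and halving changes $H(E')/k'$ by $O(\sqrt{\varepsilon/k'})$. These errors sum to $O(\sqrt\varepsilon)$, so $H(E')\preceq2k'I$ throughout. ∎

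A common independent set contains at most one copy of each element. We may therefore work on $E'$, starting from the constant vector $y^0=1/(k+4P)$. It has load at most $1$ in every matroid, and
$$\|H(y^0)-H(x)\|=O(P\varepsilon^{1/3}),\qquad H(E')\preceq2kI .$$
Set $\Gamma=12P\,2^{16P}$.

**Lemma 3.** *In polynomial time one can find a set $R\subseteq E'$, independent in $M_1$, and for each $p\ge2$ a partition of $R$ into blocks of $M_p$, with the following properties. Each such block $B$ has at most $\Gamma$ elements, and $R$ has load at most $Y_B=|B|/r_B(B)$ on it. Moreover,*
$$H(R)\preceq H(x)+C_P\varepsilon^{1/3}I,\qquad\sum_{e\in R}\frac{H_e}{1+D_e}\succeq\frac{H(x)}P-C_P\varepsilon^{1/3}I,\tag{3}$$
*where $D_e=\sum_{B\ni e}(|B|-1)/r_B(B)$, summed over the $P-1$ blocks containing $e$.*

*Proof.* For $M_1$ we keep load at most $1$. In the rest of the proof, the letter $B$ denotes blocks of $M_2,\dots,M_P$. Each of these is kept closed at its own variable load $Y_B=y(B)/r_B(B)$, meaning that
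$$y(F)\,r_B(B)\le y(B)\,r_B(F)\qquad\text{for all }F\subseteq B.\tag{4}$$
To arrange this initially, repeatedly split along a set maximizing $y(F)/r_B(F)$. This gives $Y_B\le1$.

Call $B$ *large* if $|B|>\Gamma$. Our moves will preserve the loads of large blocks. Thus these loads stay at most $1$, and reduced large blocks contain only fractional elements.

Define
$$D_e(y)=\sum_{B\ni e}\frac{y(B)-y_e}{r_B(B)}=\sum_{B\ni e}\Big(Y_B-\frac{y_e}{r_B(B)}\Big)\ge0 .$$
Each element has two items. The first is $H_e\oplus0$, with level $1-y_e/(1+D_e(y))$. The second is $0\oplus H_e$, with level $y_e$. For a deleted element these levels are $1$ and $0$. The quantity $y_e/(1+D_e)$ is a Caro–Wei type estimate of the chance that $e$ is eventually kept.

Initially $D_e\le P-1$. Reducing does not increase any level. Indeed, by (4), deleting a zero coordinate from a block of positive load leaves its rank unchanged. Splitting preserves $Y_B$ and lowers the rank.

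*Choosing directions.* Suppose there are $m\ge1$ fractional elements. Within each closed block of $M_1$, form disjoint pairs of fractional elements, leaving at most one unpaired. Give a pair $\{e,f\}$ the direction $\mathbf 1_e-\mathbf 1_f$. Give each fractional element $e$ of a non-closed block of $M_1$ the direction $\mathbf 1_e$. Call these pairs and single elements *atoms*. They are disjoint, and their number $a$ is at least $m/3$.

Let $a_B$ be the number of atoms meeting $B$, so that $\sum_Ba_B\le2Pa$. Sample atoms independently at rate $q$. The probability that $B$ meets at least two sampled atoms is at most
$$\min\{1,(qa_B)^2\}=qa_B\min\{qa_B,\,1/(qa_B)\}.$$
Summed over $q=2^{-1},\dots,2^{-16P}$, the last minimum totals at most $4$. Hence for one of these rates, the expected number of such blocks is at most $q\cdot 8Pa/(16P)=qa/2$. By conditional expectations, we find a sample whose size exceeds the number of such blocks by at least $2^{-16P}a/2$.

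Let $U$ consist of the combinations $h$ of sampled directions with $h(B)=0$ whenever $B$ is large or meets at least two sampled atoms. There are at most $Pm/\Gamma\le2^{-16P}a/4$ large blocks. Therefore
$$\dim U\ge2^{-16P}a/4\ge m/\Gamma .$$
Let $K$ consist of the points of $(y+U)\cap[0,1]^{E'}$ that satisfy (4) and the load bounds for $M_1$. All blocks are reduced, so $y$ lies in the relative interior of $K$ and $\dim K=\dim U$.

*Concavity.* For every $B$, either $y(B)$ is constant on $K$, or $B$ contains exactly one element of the sampled atoms.

If $e$ is in no sampled atom, then $y_e$ is constant and $D_e$ is affine. So $y_e/(1+D_e)$ is convex on $K$.

If $e$ is in a sampled atom, each term of $D_e$ is either constant or a constant minus $y_e/r_B(B)$. Thus $D_e=\sigma-\kappa y_e$ on $K$ for constants $\sigma,\kappa\ge0$. The function $t/(1+\sigma-\kappa t)$ is convex where its denominator is positive. In both cases the levels are concave.

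*Flexibility.* Declare an element's items live if it is fractional or shares a block $B$ with a fractional element. There are at most $P\Gamma m$ such elements, and the levels of all others never increase again. The process is thus $1/(2P\Gamma^2)$-flexible. Proposition 2 with $g=2k$ gives the error $C_P\sqrt{k\varepsilon}\le C_P\varepsilon^{1/3}$.

The final point is the indicator of a set $R$. No large block survives the final reduction, and comparing initial and final levels gives (3). ∎

*Proof of Theorem 1 for $P\ge3$.* We construct a random subset of $R$ by local exchanges, in the spirit of [22], and then apply Proposition 3.

Fix a block $B$ from Lemma 3 and a basis $Z$ of it. For $F\subseteq B\setminus Z$, let $\mathcal N(F)$ be the set of elements of $Z$ in the fundamental circuits of the elements of $F$. Then $F\cup\mathcal N(F)$ has rank $|\mathcal N(F)|$, so
$$|F|\le(Y_B-1)\,|\mathcal N(F)| .$$
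By max-flow min-cut, each $f\in B\setminus Z$ can be given a distribution over the elements $e$ for which $Z+f-e$ is a basis, such that each $e\in Z$ receives total probability at most $Y_B-1$.

Let each block hold an arbitrary initial basis, and set $\theta=\varepsilon/(P\Gamma)$. In each round, every element *rings* independently with probability $\theta$. If exactly one element of a block rings and it is outside the current basis, exchange it into the basis using the distribution above. Let $S_t\subseteq R$ be the set of elements that lie in the bases of all their blocks after $t$ rounds. By (1), $S_t$ is independent in all $P$ matroids.

An element $e\in S_t$ leaves in the next round with probability at most $\theta\sum_{B\ni e}(Y_B-1)\le\theta D_e$. An element $e\notin S_t$ enters if it rings and no other element of its blocks does. This has probability at least $\theta'=\theta(1-\varepsilon)$. Hence $\pi_t=\Pr(e\in S_t)$ satisfies
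$$\pi_{t+1}\ge\pi_t(1-\theta D_e)+(1-\pi_t)\theta' .$$
Since $\theta'+\theta D_e\le1$, after $t=\lceil1/(\theta'\varepsilon)\rceil$ rounds we have
$$\pi_t\ge\frac{\theta'}{\theta'+\theta D_e}-(1-\theta')^t\ge\frac1{1+D_e}-2\varepsilon .$$

Make each element a site, with one random variable per round. This variable records whether the element rings and which element it would replace in each possible basis of each of its blocks. Its range has size bounded in terms of $P$.

Membership of $e$ in $S_t$ depends only on the sites in the blocks of $e$. Its probability is computed by running a Markov chain whose number of states is bounded in terms of $P$. So Proposition 3 applies with $\Delta=P\Gamma$, $\Delta'=\Delta^2$ and $g=2$. It gives an outcome $S\subseteq R$ with
$$H(S)\succeq\sum_{e\in R}\frac{H_e}{1+D_e}-C_P\sqrt\varepsilon\,I .$$
Together with (3) and $H(S)\preceq H(R)$, this proves the theorem. ∎

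## IV. GUARANTEES FOR LQG SCHEDULING

We now return to (PI). With process noise, the cost involves every $\Pi_k$, and each corresponds to a different tail of the horizon. Applying Theorem 1 to the direct sum of all tails could multiply the traces by $N$. The next result avoids this loss.

**Theorem 2.** *Let $x\in\mathcal X$ satisfy $\varepsilon(x)\le\varepsilon\le1/C_P$. In polynomial time one can find a feasible schedule $S$ such that, for every $k$,*
$$\Pi_k(S)\ \preceq\ (1+C_P\varepsilon^{2/7})\,\Pi_k(\rho x)\ \preceq\ \frac{1+C_P\varepsilon^{2/7}}{\rho}\,\Pi_k(x).$$

No stability, invertibility or conditioning assumption is made. The same schedule works for all initial states and all noise covariances.

*Proof.* Discard the inputs with $x_i=0$. Let $J_t\succ0$ be the matrix of the least $x$-cost from step $t$ onward. At the input step of $i\in\mathcal V_k$ we have $J_t=J_{t+1}+x_iv_iv_i^T$ and $J_{t+1}\succeq\Pi_{k+1}(x)^{-1}$. Hence $\kappa_i=v_i^TJ_{t+1}^{-1}v_i\le\varepsilon$. Write $\phi_t=\|\lambda_t\|_{J_t}^2$.

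*Relaxed paths.* Put $L=\varepsilon^{-2/7}$. At each input step, allow a jump
$$\lambda_{t+1}=\lambda_t+x_i\theta_iJ_{t+1}^{-1}v_i$$
at the additional cost $x_i\theta_i^2/L$, where $\theta_i\in\mathbb R$. Expanding the square gives
$$\phi_{t+1}=\phi_t-x_is_i^2+2x_i\theta_is_i+x_i^2\theta_i^2\kappa_i .\tag{5}$$
The total $x$-cost $\mathcal C$ from step $0$ is a positive definite quadratic form on the space of relaxed paths $(\lambda,\theta)$.

Let $\sigma=2\sqrt L$. We claim that the cost from step $t$ onward is at least $\phi_t/\sigma$. Use backward induction. The terminal and dynamics steps are immediate from the definition of $J_t$. At an input step, the claim follows from (5) and
$$(1-1/\sigma)s_i^2+2\theta_is_i/\sigma+\theta_i^2/L\ \ge\ s_i^2/2+\theta_is_i/\sqrt L+\theta_i^2/L\ \ge\ 0 .$$
By Cauchy–Schwarz, it follows that $s_i^2\le\varepsilon\phi_t\le\sigma\varepsilon\,\mathcal C$.

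Let $H_i$ be the rank-one matrix of the form $s_i^2$ in a $\mathcal C$-orthonormal basis. Then $H(x)\preceq I$ and $\operatorname{Tr}H_i\le2\varepsilon^{6/7}$. Theorem 1 gives a feasible $S$ such that every relaxed path satisfies
$$\rho\sum_ix_is_i^2-\eta\,\mathcal C\ \le\ \sum_{i\in S}s_i^2\ \le\ \sum_ix_is_i^2+\eta\,\mathcal C,\qquad\eta=C_P\varepsilon^{2/7}.\tag{6}$$

*Isolating a tail.* Fix a path without jumps that starts at step $t_0$ and has $x$-cost $1$, so that $\phi_{t_0}\le1$. Call the steps before $t_0$ the past and the others the tail.

Extend the path into the past as follows. At dynamics steps take $\lambda_t=A_k^T\lambda_{t+1}$, which costs nothing and gives $\phi_t\le\phi_{t+1}$. At input steps take $\theta_i=Ls_i$. This determines $\lambda_t$, because $I+Lx_iJ_{t+1}^{-1}v_iv_i^T$ is invertible. By (5), $\phi_{t+1}\ge\phi_t+Lx_is_i^2$. Therefore $\sum_{\rm past}x_is_i^2\le1/L$, and the past costs at most $(1+L)/L\le2$.

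Build a second relaxed path with the same past and the same $\lambda_{t_0}$. In the tail it takes the optimal move at dynamics steps, and $\theta_i=-Ls_i$ at input steps. Since $L\varepsilon\le1$, (5) gives $\phi_{t+1}\le\phi_t-(1+L)x_is_i^2$. So every step of this tail costs at most the decrease of $\phi_t$. This tail thus costs at most $1$ and has $\sum_{\rm tail}x_is_i^2\le1/L$.

Both paths have $\mathcal C\le3$. The upper bound in (6), applied to the second path, gives $\sum_{S\cap\rm past}s_i^2\le2/L+3\eta$. The lower bound, applied to the first path, then gives
$$\sum_{S\cap\rm tail}s_i^2\ \ge\ \rho\sum_{\rm tail}x_is_i^2-\eta',\qquad\eta'=6\eta+2/L .$$
The $\rho x$-cost of the original path is at least $\rho$. Hence its $S$-cost is at least $1-\eta'/\rho$ times its $\rho x$-cost. By homogeneity this holds for every path, and Proposition 1 completes the proof. ∎

Theorem 2 yields a guarantee against the optimal schedule. It suffices that *some* fractional schedule has small authority. For comparison with [1], let $J(S)=V(S)-V(\emptyset)$ and $J^\star=V^\star-V(\emptyset)$.

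**Corollary 1.** *Suppose that $\min_{x\in\mathcal X}\varepsilon(x)\le\varepsilon\le1/C_P$. In polynomial time one can find a feasible schedule $S$ with*
$$V(S)\le\frac{1+C_P\varepsilon^{2/9}}{\rho}\,V^\star,\qquad J(S)\le\rho J^\star+C_P\varepsilon^{2/9}\,V^\star .$$

*Proof.* Let $\theta=\varepsilon^{2/9}$. By convex programming, find $x^0,x^1\in\mathcal X$ with $\varepsilon(x^0)\le2\varepsilon$ and $V(x^1)\le(1+\theta)V^\star$. Put $x=\theta x^0+(1-\theta)x^1$. By Proposition 1, $\varepsilon(x)\le2\varepsilon^{7/9}$ and $V(x)\le(1+O(\theta))V^\star$.

Theorem 2 gives $V(S)\le(1+C_P\theta)V(\rho x)$. The first claim follows from $V(\rho x)\le V(x)/\rho$. The second also uses convexity, in the form $V(\rho x)\le\rho V(x)+(1-\rho)V(\emptyset)$. ∎

**Remark 2.** For nondegenerate noise, let $\underline\alpha$ be the bound in [1, Prop. 7]. Its definition gives $\varepsilon(x)\le\varepsilon(0)\le1/\underline\alpha-1$. So $\varepsilon$ is small whenever that bound is close to one. The converse fails. Take $n=1$, $A_k=2$, $Q_k=1$, $b_i=1$ and $\gamma_i=s$, with $s$ inputs allowed and available per step. Using the full budget gives $\Pi_k\le5$ and $\varepsilon\le5/s$ for every horizon, whereas $\underline\alpha\le4^{1-N}$.

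## V. WORST-CASE EXAMPLES

### A. The exponent for two matroids

Without constraints, the rounding error is $O(\sqrt\varepsilon)$ [5]. Two matroids force a larger error, even if only the lower bound in Theorem 1 is required.

**Proposition 4.** *For every integer $L\ge2$, there is an instance with two partition matroids, rank-one matrices and $\varepsilon=4/L^3$ in which*
$$H(S)\succeq H(x)-\eta I\quad\Longrightarrow\quad\eta\ge\varepsilon^{1/3}/13$$
*for every common independent set $S$.*

*Proof.* Let $m=L^2$. For $1\le a<b\le m$, let $G_{ab}=(e_a-e_b)(e_a-e_b)^T/m$, where the $e_a$ are the unit vectors of $\mathbb R^m$. These matrices sum to a projection.

Take a cycle made of $\binom m2$ arcs of $2L$ edges, one arc for each pair $(a,b)$. Its matchings are the common independent sets of two partition matroids. In arc $(a,b)$, give the odd edges the matrix $\frac2LG_{ab}\oplus0$ and the even edges the matrix $0\oplus\frac2LG_{ab}$. Each has trace $\varepsilon$. With $x=1/2$ we have $H(x)\preceq I$.

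Let $S$ be a matching with $H(S)-H(x)=\Delta_1\oplus\Delta_2\succeq-\eta I$, and suppose that $\eta<1/(8L)$. An arc contains at most $L$ edges of $S$, so $\Delta_1+\Delta_2\preceq0$. Hence $\|\Delta_1\|\le\eta$.

If $u$ vertices are uncovered, then $\operatorname{Tr}(\Delta_1\oplus\Delta_2)=-\varepsilon u/2$. Thus $u\le4m\eta/\varepsilon<m^2/8$. So at least $\binom m2-m^2/8\ge m^2/8$ arcs have all their interior vertices covered. In such an arc, $S$ contains all of the odd edges or none of them, and so $|(\Delta_1)_{ab}|=1/m$.

It follows that $\|\Delta_1\|_F^2\ge1/4$, and hence $\|\Delta_1\|\ge1/(2\sqrt m)=1/(2L)$. This is a contradiction. Finally, $1/(8L)\ge\varepsilon^{1/3}/13$. ∎

### B. The dependence on the number of matroids

The factor $1/P$ is limited by known scalar obstructions, which persist for arbitrarily small $\varepsilon$.

Suppose $P-1$ is a prime power. Take as elements the points of the affine plane of order $P-1$. Each of its $P$ parallel classes defines a partition matroid that allows one point per line. A common independent set has at most one point, while $x=1/(P-1)$ is feasible and has total mass $P-1$. Taking many disjoint copies, with equal scalars $H_e$, shows that Theorem 1 fails for any $\rho>1/(P-1)$.

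A loss linear in $P$ is also unavoidable for efficient algorithms that do not use the relaxation. Lee, Svensson and Thiery [23] proved that, for every $\zeta>0$ and large $P$, $P$-dimensional matching cannot be approximated within $P/(12+\zeta)$ in polynomial time unless NP ⊆ BPP.

Impose the $P$ partition matroids of such an instance on the system with $n=N=1$, $A_0=\Sigma_0=v_i=1$, $W_0=0$ and $Q_1=\varepsilon$. Then $\varepsilon(x)=\varepsilon$ and
$$V(S)=Q_0+\frac1{1/\varepsilon+|S|}.$$
With enough disjoint copies of the instance and small enough $Q_0$, the terms $1/\varepsilon$ and $Q_0$ are negligible. So for every fixed $\varepsilon>0$ and large $P$, (PI) cannot be approximated within $P/13$ under the same complexity assumption.

## VI. CONCLUSION

Fractional schedules can be rounded under any intersection of matroids with a spectral error that depends only on the size of the individual terms and the number of matroids. For two matroids the optimal error is $\Theta(\varepsilon^{1/3})$. For more, the optimal retained fraction lies between $1/P$ and $1/(P-1)$ whenever $P-1$ is a prime power. These results give multiplicative guarantees on the LQG cost that are independent of the dimension and the horizon.

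Several gaps remain. For scalar weights, constants slightly better than $1/P$ are known [19], [25], and we have not matched them. We do not claim that the exponents $2/7$ and $2/9$ are optimal. The constants $C_P$ are large, and the algorithm is polynomial rather than practical. State and actuation constraints, raised in [1], are not addressed.

## REFERENCES

[1] L. F. O. Chamon, A. Amice and A. Ribeiro, "Approximately supermodular scheduling subject to matroid constraints," arXiv:2003.08841.

[2] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," in *Polyhedral Combinatorics*, 1978.

[3] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[4] J. Jiao, D. Maity, J. S. Baras and S. Hirche, "Actuator scheduling for linear systems: A convex relaxation approach," arXiv:2203.02321.

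[5] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II," *Ann. of Math.*, vol. 182, 2015.

[6] E. Ezeunala and H. Jiang, "Kadison–Singer in deterministic polynomial time," arXiv:2609.17266.

[7] T. Kathuria, "A walk from free probability to matrix discrepancy II," arXiv:2609.18913.

[8] Z. Song and S. Yue, "Polynomial time algorithms for the Kadison–Singer problem," arXiv:2609.19794.

[9] A. Jadbabaie, A. Saberi and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855.

[10] N. Bansal, "A simple walk for algorithmic Kadison–Singer," arXiv:2612.50729.

[11] M. Siami, A. Olshevsky and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," arXiv:1805.00606.

[12] L. C. Lau and H. Zhou, "A spectral approach to network design," arXiv:2003.07810.

[13] N. Anari and S. Oveis Gharan, "The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP," arXiv:1412.1143.

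[14] N. J. A. Harvey and N. Olver, "Pipage rounding, pessimistic estimators and matrix concentration," in *SODA*, 2014.

[15] C. Chekuri, J. Vondrák and R. Zenklusen, "Multi-budgeted matchings and matroid intersection via dependent rounding," in *SODA*, 2011.

[16] M. Adamczyk, S. Arndt, B. Moseley, K. Pruhs and M. Zlatin, "Matroid contention resolution with concentration," arXiv:2607.09268.

[17] "Achieving fairness with hard constraints in scheduling, matching, and matroid intersection," arXiv:2612.47190.

[18] K. Bérczi, S. Liu, V. Reis and J. Tarnawski, "Weighted equitability and matroid-constrained discrepancy," arXiv:2608.13983.

[19] A. Linhares, N. Olver, C. Swamy and R. Zenklusen, "Approximate multi-matroid intersection via iterative refinement," arXiv:1811.09027.

[20] A. Schrijver, *Combinatorial Optimization*, Springer, 2003.

[21] M. X. Goemans, S. Gupta and P. Jaillet, "Discrete Newton's algorithm for parametric submodular function minimization," in *IPCO*, 2017.

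[22] M. Adamczyk and M. Włodarczyk, "Random order contention resolution schemes," in *FOCS*, 2018.

[23] E. Lee, O. Svensson and T. Thiery, "Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection," in *STOC*, 2025.

[24] L. Ye, S. Roy and S. Sundaram, "On the complexity and approximability of optimal sensor selection for Kalman filtering," arXiv:1711.01920.

[25] Y. Cong and Y. Zhao, "Integrality-gap bounds for weighted matchoids and matroid intersection," arXiv:2609.21477.

## APPENDIX: PROOF OF PROPOSITION 2

Notation here is local to the appendix. By scaling, assume $g=1$, and discard zero items. Let $d$ be the order of the matrices, and set
$$c=40/\delta,\qquad\eta=\sqrt{c\varepsilon},\qquad\tau=\eta^2/(d+\Lambda^2).$$
We prove the bound $9\eta\le60\sqrt{\varepsilon/\delta}$. It is trivial if $\eta>1$, so assume $\eta\le1$.

**The potential.** The player maintains a point $y\in K$, a matrix $X\succ0$ and a set of *active* items, initially all of them. For an active item, put
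$$u_j=\sqrt{\ell_j(y)+\tau},\qquad a_j=c\operatorname{Tr}(G_jX),\qquad\varphi_j=(u_j+a_j)^2 .$$
Before each move, deactivate every item that is not live or has $u_j+a_j\ge1$, and freeze its $\varphi_j$ at the current value. In either case $\varphi_j$ bounds all future levels of that item. So $\varphi_j\ge\ell_j$ always holds. Define
$$M=X^{-1}+\sum_j(\varphi_j-\ell_j^{\rm initial})G_j,$$
$$\Psi=\tau\log\operatorname{Tr}e^{M/\tau}+\tau\operatorname{Tr}X+\tau(\Lambda-\|y\|^2).$$
Since $\Psi\ge\lambda_{\max}(M)$, it suffices to keep $\Psi\le9\eta$.

Start from $X=I/\eta$. Then $a_j\le\eta$ and $\varphi_j-\ell_j^{\rm initial}\le5\eta$, so $\Psi\le8\eta+\tau\Lambda$. Deactivation does not change $\Psi$. A transition between stages does not increase $M$, and it adds at most $\tau\Lambda$ to the last term. As $\tau\Lambda^2\le\eta$, it is enough to reach the boundary of each $K$ without increasing $\Psi$.

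Note also that $M\succeq X^{-1}-I$. Hence $\Psi\ge-1$, and $\Psi\le9$ implies
$$I/10\preceq X\preceq(10/\tau)I.\tag{7}$$

Let $Z=e^{M/\tau}/\operatorname{Tr}e^{M/\tau}\succ0$ and $w_j=\operatorname{Tr}(ZG_j)>0$. From now on, sums range over the $m$ active items. We have
$$\nabla_X\Psi=\tau I-X^{-1}ZX^{-1}+2c\sum_j(u_j+a_j)w_jG_j .\tag{8}$$

**Lemma 4.** *Suppose that $y$ is in the relative interior of $K$, that (7) holds, and that $\|\nabla_X\Psi\|_F\le\tau/2$. Then there are a unit direction $h$ of $K$ and a symmetric matrix $\dot X$, with $\|\dot X\|_F^2\le5\Lambda^2/\tau^3$, such that*
$$\frac{d^2}{ds^2}\Psi(y+sh,X+s\dot X)\Big|_{s=0}\le-2\tau .$$

*Proof.* If $m=0$, take any $h$ and $\dot X=0$. Otherwise, consider pairs $(h,f)$, where $h$ is a direction of $K$ and $f\in\mathbb R^m$. Put $D=\sum_jf_jG_j$ and $\dot X=XDX$. Dots denote derivatives at $s=0$. Impose the $m$ homogeneous linear equations
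$$f_j=\dot\varphi_j=2(u_j+a_j)(\dot u_j+\dot a_j).\tag{9}$$
Active items are live, so the solution space has dimension at least $\dim K\ge\delta m$.

The quadratic form $q(f)=\operatorname{Tr}(ZDXD)$ is positive semidefinite. Its diagonal entries satisfy
$$\operatorname{Tr}(ZG_jXG_j)\le\operatorname{Tr}(ZG_j)\operatorname{Tr}(XG_j)=w_ja_j/c .$$
Relative to the form $\sum_jw_ja_jf_j^2/c$, it therefore has trace at most $m$, and fewer than $\delta m$ eigenvalues above $1/\delta$. Hence some nonzero solution of (9) satisfies
$$q\le\frac1{40}\sum_jw_ja_jf_j^2 .$$
Define
$$\alpha=\sum_jw_ja_j\dot u_j^2,\qquad\beta=\sum_jw_j(u_j+a_j)\frac{\dot a_j^2}{a_j}.$$
Using (9) and $u_j+a_j\le1$, we obtain
$$q\le(\alpha+\beta)/5.\tag{10}$$

Next, (8) and the hypothesis give
$$X^{-1}ZX^{-1}\succeq\frac\tau2I+2c\sum_j(u_j+a_j)w_jG_j .$$
Take the trace against $XDXDX\succeq0$. By Cauchy–Schwarz,
$$\operatorname{Tr}(G_jXDX)^2\le\operatorname{Tr}(G_jX)\operatorname{Tr}(G_jXDXDX),$$
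that is, $c\operatorname{Tr}(G_jXDXDX)\ge\dot a_j^2/a_j$. Therefore
$$q\ge2\beta+\frac\tau2\|X^{-1/2}\dot X\|_F^2.\tag{11}$$
Together, (10) and (11) give $q\le2\alpha/9$.

If $h=0$, then $\alpha=0$. This forces $\dot X=0$ by (11), and then $f=0$ by (9). So $h\ne0$, and we normalize it. Now $\alpha\le\Lambda^2/(4\tau)$, because $\sum_jw_j\le1$, $a_j\le1$ and $u_j^2\ge\tau$. With (7) and (11), this gives the stated bound on $\dot X$.

It remains to compute the curvature. By (9), $\dot M=-D+D=0$. So the second derivative of $\tau\log\operatorname{Tr}e^{M/\tau}$ equals
$$\operatorname{Tr}(Z\ddot M)=2q+\sum_jw_j\ddot\varphi_j .$$
Concavity of $\ell_j$ gives $\ddot u_j\le-\dot u_j^2/u_j$, while $\ddot a_j=0$. Dropping the index,
$$\ddot\varphi\ \le\ -\frac{2a}u\dot u^2+4\dot u\dot a+2\dot a^2\ \le\ -\frac au\dot u^2+\Big(\frac{4u}a+2\Big)\dot a^2\ \le\ -a\dot u^2+4(u+a)\frac{\dot a^2}a .$$
Thus
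$$\operatorname{Tr}(Z\ddot M)\le2q-\alpha+4\beta\le4q-\alpha\le0 .$$
The term $\tau\operatorname{Tr}X$ is linear in $s$, and $-\tau\|y\|^2$ contributes $-2\tau$. ∎

**The strategy.** We have (7), $u_j\ge\sqrt\tau$, and the derivative bounds on the levels. Hence, within an inverse polynomial distance of the current state, the first three derivatives of $\Psi$ are bounded by a polynomial in $\Lambda$, $d$ and $1/\varepsilon$.

If $\|\nabla_X\Psi\|_F>\tau/2$, a gradient step in $X$ decreases $\Psi$ by an inverse polynomial amount.

Otherwise, compute $(h,\dot X)$ as in Lemma 4, which takes only linear algebra. Choose its sign so that the first derivative of $\Psi$ is nonpositive. By Taylor's theorem, there is an inverse polynomial $s_0$ such that a step of any length $s\le s_0$ that stays in $K$ decreases $\Psi$ by at least $\tau s^2/2$. Take a step of length $s_0$, or stop at the relative boundary of $K$ if it is reached first.

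Every move thus either ends a stage or decreases $\Psi$ by an inverse polynomial amount, and no move increases $\Psi$. Since $\Psi\ge-1$, the process ends after polynomially many moves, with $\Psi\le9\eta$. ∎
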